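\documentclass[10pt,twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\A}{\set{A}}
\newcommand{\B}{\set{B}}
\newcommand{\C}{\set{C}}
\newcommand{\J}{\set{J}}
\newcommand{\M}{\set{M}}
\newcommand{\PP}{\set{P}}
\newcommand{\Q}{\set{Q}}
\newcommand{\R}{\set{R}}
\newcommand{\T}{\set{T}}
\newcommand{\W}{\set{W}}
\newcommand{\Z}{\set{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gr}{\Gamma^{(r)}}

\title{The Linear Programming Bound for Network Coding: Limits on Tractable Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear programming (LP) bound for multi-source network coding has exponential size, and is therefore often replaced by a relaxation. We determine the worst-case loss of a tractable relaxation on acyclic networks with $k$ sessions, up to a factor $k^{\epsilon}$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm approximates the LP sum-rate bound within $k^{1-\epsilon}$, whereas the max-flow bound is within $k$. With no complexity assumption, there are networks on which every linear program approximating the LP rate region within $k^{1/2-\epsilon}$ has $2^{k^{\Omega(1)}}$ constraints, whereas $O(k)$ constraints always suffice for $2\sqrt{k}$. Both lower bounds hold for multiple unicast with unit capacities, and persist when any fixed finite list of non-Shannon or linear rank inequalities is added to the LP. They follow from an approximate converse to the functional dependence bound for index coding.
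\end{abstract}

\section{Introduction}

For a single multicast session, network coding capacity equals the max-flow bound, and is both easy to compute and achieved by linear codes~\cite{ACLY,LYC}. For several sessions the standard outer bound is the LP bound~\cite{Yeung}, which collects every consequence of Shannon's inequalities. It can be strengthened by non-Shannon inequalities~\cite{ZY} or, for linear codes, by Ingleton's inequality~\cite{CG}. Each of these programs has a variable for every subset of sources and edges.

Thakor, Grant and Chan~\cite{TGC09} proposed giving up some tightness in return for tractability. Their functional dependence bound, developed further in~\cite{TGC16}, keeps only the inequalities that arise when a set of edges determines a set of sources. The bounds of~\cite{HKL,KATW} are in the same spirit. This raises a general question: how close to the LP bound can \emph{any} tractable relaxation be? With $k$ sessions, applying the max-flow bound to each session separately loses a factor of at most $k$.

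Particular relaxations are known to have drawbacks. The generalized network sharing bound is NP-complete to compute~\cite{KATW}. For index coding, Blasiak, Kleinberg and Lubetzky showed that the LP bound can improve on the functional dependence bound by a factor $k^{0.139}$~\cite{BKL11}, and they asked whether the LP bound has an efficient algorithm~\cite{BKL10}. The corresponding question for database queries is raised in~\cite{IMNP}.

We answer the general question for two meanings of ``tractable''. For polynomial time algorithms, the max-flow bound is essentially the best possible: a factor $k^{1-\epsilon}$ would imply $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:time}). For linear programs of polynomial size, designed for one network at unlimited cost and using arbitrary auxiliary variables, the best factor for the rate region is $k^{1/2\pm o(1)}$ (Theorem~\ref{thm:size}). The second result is unconditional, and covers every scheme that eliminates variables or constraints from the LP.

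Both lower bounds still apply if the LP is given all valid information inequalities in a fixed number of variables, and if the relaxation is only asked to come close to the functional dependence bound. They do not concern the capacity region itself, or outer bounds that need inequalities in unboundedly many variables.

The common tool is Theorem~\ref{thm:converse}. For index coding on a graph, inequalities in a fixed number of variables improve on functional dependence by at most a polynomial in the Boolean rank of the graph. The proof adapts a device of Csirmaz~\cite{Csirmaz}, who showed that Shannon's inequalities cannot prove superlinear bounds in secret sharing. That barrier was extended to other inequalities in~\cite{BO,MPY}. The new feature here is that the loss depends on a parameter that can be far smaller than the number of sources.

Section~\ref{sec:background} fixes the model and states the outside results that we use. Section~\ref{sec:fd} compares the functional dependence and LP bounds. The two main results are proved in Section~\ref{sec:limits}.

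\emph{Notation}: We write $[k]=\{1,\dots,k\}$, $Y_\A=\{Y_j:j\in\A\}$ and $R(\A)=\sum_{j\in\A}R_j$. The complement of $\A$ is $\A^c$. The function $s_\Z(\A)$ equals $1$ if $\A$ meets $\Z$, and $0$ otherwise. For a graph, $\alpha$ is the size of a largest stable (independent) set, $\chi$ is the chromatic number and $\chi_f$ is the fractional chromatic number.

\section{Background}\label{sec:background}
\subsection{Pseudo-Entropy Functions}
A \emph{pseudo-entropy function}~\cite{CG} is a real function $g$ on the subsets of a finite set of \emph{pseudo-variables}, with $g(\emptyset)=0$. Put $g(\B\mid\A)=g(\A\cup\B)-g(\A)$. The monotone submodular functions form the cone $\Gamma$.

Fix any finite field $\F$. Call $g$ \emph{almost linear} if it is a limit of nonnegative multiples of rank functions of subspace arrangements over $\F$. Arrangements over extensions of $\F$ give nothing new. An almost linear function satisfies every linear information inequality, and every linear rank inequality valid over $\F$.

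\begin{definition}[Local cone]
For $r\ge3$, let $\Gr$ consist of those $g$ such that, for all sets $\A_1,\dots,\A_r$ of pseudo-variables, the function $\T\mapsto g(\bigcup_{i\in\T}\A_i)$ on subsets of $[r]$ is almost linear. A family $\Delta$ of closed convex cones, one for each ground set, is \emph{local} if $\Gr\subseteq\Delta\subseteq\Gamma$ for some fixed $r$.
\end{definition}

The polymatroid axioms involve at most three sets, so $\Gr\subseteq\Gamma$. The cone $\Gamma$ is local, and so is the Ingleton cone. More generally, so is the cone obtained from $\Gamma$ by imposing every substitution instance of a fixed finite list of valid inequalities.

\subsection{Networks and LP Bounds}
A network is a directed acyclic graph with rational edge capacities $C_e$ and $k$ sessions. Session $j$ has a source node and a nonempty set of other nodes as sinks. There is a pseudo-variable $Y_j$ for each session and $U_e$ for each edge. Let $\mathrm{in}(v)$ consist of the variables of the edges entering $v$ and of the sources located at $v$.

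\begin{definition}
The region $\R(\Delta)$ is the set of $R\in\mathbb{R}^k_{\ge0}$ for which some $g\in\Delta$ has $g(Y_j)\ge R_j$ for all $j$, and
\begin{align}
g(Y_{[k]})&=\textstyle\sum_j g(Y_j), \tag{$\C_1$}\\
g(U_e\mid\mathrm{in}(v))&=0 \quad\text{if $e$ leaves $v$}, \tag{$\C_2$}\\
g(Y_j\mid U_e: e\text{ enters }v)&=0 \quad\text{if $v$ is a sink of $j$}, \tag{$\C_3$}\\
g(U_e)&\le C_e \quad\text{for all $e$}. \tag{$\C_4$}
\end{align}
The largest value of $R([k])$ on $\R(\Delta)$ is denoted $\sigma(\Delta)$.
\end{definition}

The LP bound is $\R(\Gamma)$, and $\sigma(\Gamma)$ is the LP sum-rate bound. Let $\mu_j$ be the max-flow bound of session $j$ alone. Then for local $\Delta$,
\begin{equation}\label{eq:maxflow}
\R(\Delta)\subseteq\textstyle\prod_j[0,\mu_j]\subseteq k\,\R(\Delta).
\end{equation}
The first inclusion is the cut-set argument. The second is time sharing among linear multicast codes~\cite{LYC}.

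\subsection{Approximation}
To \emph{approximate} a quantity within $\rho$ is to output a number between that quantity and $\rho$ times it. The \emph{size} of a polyhedron $\PP\subseteq\mathbb{R}^k$ is the least number of inequalities in a linear system, with any number of equations and auxiliary variables, whose solution set projects onto $\PP$. We use the following results.
\begin{enumerate}
\item[(F1)] For every $\epsilon>0$ it is NP-hard to approximate $\chi$, or $\alpha$, within $n^{1-\epsilon}$ on $n$-vertex graphs~\cite{Zuckerman}.
\item[(F2)] On $n$-vertex graphs, $\chi_f\le\chi\le(1+\ln n)\chi_f$~\cite{Lovasz}.
\item[(F3)] A convex body in $\mathbb{R}^k$ that is symmetric about the origin lies between $\set{E}$ and $\sqrt{k}\,\set{E}$ for some ellipsoid $\set{E}$ centred at the origin~\cite{John}. Some polyhedron of size $O(k)$ lies between $\set{E}$ and $2\set{E}$~\cite{BTN}.
\end{enumerate}

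\section{Functional Dependence and the LP Bound}\label{sec:fd}
\subsection{Index Coding Networks}
\begin{definition}[Network of a graph]
Let $H$ be a simple graph on $[k]$, and let $\pi(j)$ be the set of neighbours of $j$. The network of $H$ has nodes $u$, $v$ and $a_j,b_j$ for $j\in[k]$. Its edges are $(u,v)$, all $(a_j,u)$, all $(v,b_j)$, and $(a_i,b_j)$ for $i\in\pi(j)$. Every capacity is $1$. Session $j$ has source $a_j$ and the single sink $b_j$.
\end{definition}

We write $U$ for the variable of the edge $(u,v)$, and define
\begin{equation*}
\Q(H)=\{R\ge0: R(\W)\le1\text{ for every stable set }\W\}.
\end{equation*}

\begin{lemma}\label{lem:fd}
In the network of $H$, $\R(\Gamma)\subseteq\Q(H)$.
\end{lemma}
\begin{IEEEproof}
Let $\W$ be stable and $j\in\W$. Every edge entering $b_j$ carries a function of $U$ or of a source outside $\W$. Hence $g(Y_\W\mid U,Y_{\W^c})=0$. By $\C_1$ and $\C_4$,
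\begin{equation*}
R(\W)\le g(Y_{[k]})-g(Y_{\W^c})\le g(U)\le1.
\end{equation*}
\end{IEEEproof}

These inequalities are instances of the functional dependence bound, in its form for subsets of sources~\cite{TGC16}. We will need no others. By linear programming duality, the largest sum rate that they permit is $\chi_f(H)$.

\begin{example}[Butterfly network]
If $H$ is a single edge, its network is the butterfly. Here $\Q(H)$ is the unit square, which is the capacity region.
\end{example}

\begin{definition}[Boolean rank]
The \emph{Boolean rank} of $H$ is the least $d\ge1$ for which there are sets $\Z_1,\dots,\Z_d\subseteq[k]$ such that every $\pi(j)$ is a union of some of them.
\end{definition}

\begin{example}[Disjunctive powers]\label{ex:power}
Let $G$ have $n$ vertices. The graph $G^t$ has the $n^t$ sequences of $t$ vertices of $G$ as its vertices. Two sequences are adjacent if they are adjacent in some coordinate. Every neighbourhood is a union of sets obtained by fixing one coordinate, so the Boolean rank is at most $tn$.

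The maximal stable sets of $G^t$ are products of stable sets of $G$. Thus $\alpha(G^t)=\alpha(G)^t$. Taking products of fractional colourings, and of points of $\Q(G)$, also gives $\chi_f(G^t)=\chi_f(G)^t$.
\end{example}

\subsection{An Approximate Converse}
We now turn a point of $\Q(H)$ into a pseudo-entropy function. The function $f(\A)$ below plays the role of a broadcast length that suffices when only the sources in $\A$ are unknown.

\begin{lemma}\label{lem:f}
Let $H$ have Boolean rank $d$, let $R\in\Q(H)$ and let $p$ be a positive integer. There is a function $f$ on the subsets of $[k]$, with $f(\emptyset)=0$ and $f([k])\le1+(2d)^p$, such that:
\begin{enumerate}
\item[(a)] If $j\in\A$ and $\A\cap\pi(j)=\emptyset$, then $f(\A)\ge f(\A\setminus j)+R_j$.
\item[(b)] For every partition of $[k]$ into possibly empty parts $\M_1,\dots,\M_p$, there are weights $w_\tau\ge0$, indexed by nonempty $\tau\subseteq[p]$, with
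\begin{equation}\label{eq:cover}
f\Bigl(\bigcup_{i\in\T}\M_i\Bigr)=\sum_\tau w_\tau s_\tau(\T)\quad\text{for all }\T\subseteq[p].
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Put $f=f_0+2^pf_1$, where
\begin{align*}
f_0&=\sum_{j\in[k]}R_j\bigl(s_{\pi(j)\cup\{j\}}-s_{\pi(j)}\bigr),\\
f_1&=\sum_{(l_1,\dots,l_p)\in[d]^p}s_{\Z_{l_1}\cup\dots\cup\Z_{l_p}}.
\end{align*}
Then $f_0(\A)$ is the total rate of those members of $\A$ that have no neighbour in $\A$. They form a stable set, so $0\le f_0\le1$. Also $f_1\le d^p$, which gives the bound on $f([k])$.

(a) Suppose first that $\A$ and $\A\setminus j$ meet the same sets $\Z_l$. Then adding $j$ changes neither $f_1$ nor any $s_{\pi(i)}$. It decreases no $s_{\pi(i)\cup\{i\}}$, and it raises the one with $i=j$ from $0$ to $1$. So $f$ grows by at least $R_j$.

Otherwise $f_1$ grows by at least $1$. Since $f_0(\A)\ge R_j$ and $f_0(\A\setminus j)\le1$, the function $f$ grows by at least $2^p+R_j-1$.

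(b) Every function $\phi$ on the subsets of $[p]$ with $\phi(\emptyset)=0$ has a unique expansion $\sum_\tau w_\tau s_\tau$. By M\"obius inversion,
\begin{equation*}
w_\tau=-\sum_{\T\subseteq\tau}(-1)^{|\tau\setminus\T|}\phi([p]\setminus\T).
\end{equation*}
Regard $f_0$ and $f_1$ as functions of $\T$, as in~\eqref{eq:cover}. Since $0\le f_0\le1$, every coefficient of $f_0$ is at least $-2^p$.

For $\Z\subseteq[k]$, let $\tau(\Z)$ index the parts that meet $\Z$. The function $s_\Z$ becomes $s_{\tau(\Z)}$. Hence the coefficients of $f_1$ are nonnegative, and the coefficient of $f_0$ at $\tau$ can be negative only if $\tau=\tau(\pi(j))$ for some $j$.

In that case choose, for each $i\in\tau$, a set $\Z_l\subseteq\pi(j)$ that meets $\M_i$. The union $\Z$ of these at most $p$ sets has $\tau(\Z)=\tau$. So the coefficient of $f_1$ at $\tau$ is at least $1$, and that of $f$ is nonnegative.
\end{IEEEproof}

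\begin{theorem}\label{thm:converse}
Let $r\ge3$ and $p=2^{r+2^r}$. Let $H$ have Boolean rank at most $d$, and put $K=1+(2d)^p$. In the network of $H$,
\begin{equation*}
K^{-1}\Q(H)\subseteq\R(\Gr)\subseteq\R(\Gamma)\subseteq\Q(H).
\end{equation*}
\end{theorem}
\begin{IEEEproof}
Only the first inclusion remains to be shown. Given $R\in\Q(H)$, take $f$ from Lemma~\ref{lem:f} and define
\begin{equation}\label{eq:g}
\begin{split}
g(Y_\A)&=R(\A),\\
g(U,Y_\A)&=\min_{\B\supseteq\A}\bigl(R(\B)+f(\B^c)\bigr).
\end{split}
\end{equation}
Extend $g$ by treating every edge leaving $a_j$ as a copy of $Y_j$, and every edge leaving $v$ as a copy of $U$.

Constraint $\C_1$ is immediate, and $\C_2$ holds because $g(U,Y_{[k]})=R([k])$. If $\B\supseteq\pi(j)$ and $j\notin\B$, then by Lemma~\ref{lem:f}(a), adding $j$ to $\B$ does not increase $R(\B)+f(\B^c)$. Hence $g(U,Y_{\pi(j)},Y_j)=g(U,Y_{\pi(j)})$, which is $\C_3$. Finally $g(U)\le f([k])\le K$ and $g(Y_j)=R_j\le1$, so $g/K$ satisfies $\C_4$.

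It remains to prove $g\in\Gr$. Take $r$ sets of pseudo-variables. After identifying copies, the $i$th consists of $Y_{\A_i}$, possibly together with $U$. For each union of these sets that contains $U$, fix a minimizer $\B$ in~\eqref{eq:g}. The $\A_i$ and these minimizers number at most $r+2^r$. They are therefore all unions of parts of one partition $\M_1,\dots,\M_p$. Let $w_\tau$ be the weights of Lemma~\ref{lem:f}(b).

Suppose first that all $w_\tau$ and $R(\M_i)$ are integers. Over a large extension of $\F$, give part $i$ a block of $R(\M_i)$ independent symbols. Let $U'$ consist, for each $\tau$, of $w_\tau$ generic linear combinations of the symbols in the blocks indexed by $\tau$.

For $\T\subseteq[p]$, delete the blocks in $\T$ from the coefficient matrix of $U'$. By K\"onig's theorem, the remaining rank is the least number of rows and columns covering the nonzero entries. A minimum cover uses all or none of the columns of each block. So $U'$ and the blocks in $\T$ have joint rank
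\begin{equation}\label{eq:konig}
\min_{\T'\supseteq\T}\Bigl(\sum_{i\in\T'}R(\M_i)+\sum_{\tau\not\subseteq\T'}w_\tau\Bigr).
\end{equation}
By~\eqref{eq:cover}, this is the minimum in~\eqref{eq:g} restricted to unions of parts. The chosen minimizers are such unions. Thus this linear system agrees with $g$ on every union of the $r$ sets.

Rational weights are handled by scaling, and real weights by continuity of~\eqref{eq:konig}. Hence $g\in\Gr$, and $R/K\in\R(\Gr)$.
\end{IEEEproof}

The linear system in this proof depends on the $r$ sets. We do not claim that any single code achieves the rates $R/K$.

\section{Limits on Tractable Relaxations}\label{sec:limits}
\subsection{Polynomial Time}
\begin{theorem}\label{thm:time}
Fix $r\ge3$ and $\epsilon>0$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm finds, for the network of every graph $H$ on $k$ vertices, a number $F$ with
\begin{equation*}
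\sigma(\Gr)\le F\le k^{1-\epsilon}\chi_f(H).
\end{equation*}
In particular, if $\Delta$ is local and $\mathrm{P}\ne\mathrm{NP}$, then $\sigma(\Delta)$ cannot be approximated within $k^{1-\epsilon}$ in polynomial time.
\end{theorem}
\begin{IEEEproof}
Let $p$ be as in Theorem~\ref{thm:converse}, and fix $t=\lceil4p/\epsilon\rceil$. Given a graph $G$ on $n$ vertices, run the algorithm on $H=G^t$, which has polynomial size. Put $K=1+(2tn)^p$. By Theorem~\ref{thm:converse} and Example~\ref{ex:power},
\begin{equation*}
\chi_f(G)^t\le KF\le Kn^{t(1-\epsilon)}\chi_f(G)^t.
\end{equation*}
By (F2), the number $(1+\ln n)(KF)^{1/t}$ approximates $\chi(G)$ within
\begin{equation*}
(1+\ln n)K^{1/t}n^{1-\epsilon}=O(n^{1-3\epsilon/4}\ln n).
\end{equation*}
For large $n$ this is below $n^{1-\epsilon/2}$, with room for rounding. So $\mathrm{P}=\mathrm{NP}$ by (F1). The last assertion follows from $\sigma(\Gr)\le\sigma(\Delta)\le\chi_f(H)$.
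\end{IEEEproof}

By~\eqref{eq:maxflow}, the exponent is the best possible. The same argument applies to the lower bound $b_2(H)$ on the broadcast rate defined in~\cite{BKL10}. This is the least possible $g(U)$ over polymatroids $g$ that satisfy $\C_1$--$\C_3$ with all $g(Y_j)=1$.

\begin{corollary}
For every $\epsilon>0$, unless $\mathrm{P}=\mathrm{NP}$, the bound $b_2$ cannot be approximated within $k^{1-\epsilon}$ in polynomial time on undirected graphs with $k$ vertices.
\end{corollary}
\begin{IEEEproof}
Use~\eqref{eq:g} with $r=3$ and every $R_j=1/\alpha(H)$, and multiply $g$ by $\alpha(H)$. Together with the proof of Lemma~\ref{lem:fd}, this gives $\alpha(H)\le b_2(H)\le K\alpha(H)$. Take $H=G^t$ as above, extract the $t$th root, and apply (F1) for $\alpha$.
\end{IEEEproof}

\subsection{Small Linear Programs}
We next allow unlimited effort in designing a relaxation for a given network, and count only its constraints.

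\begin{theorem}\label{thm:size}
(a) For every local $\Delta$ and every network with $k$ sessions, there is a polyhedron $\PP$ of size $O(k)$ with
\begin{equation*}
\R(\Delta)\subseteq\PP\subseteq2\sqrt{k}\,\R(\Delta).
\end{equation*}
(b) For every $r\ge3$ and $\epsilon>0$ there are $\delta>0$ and graphs $H$ with arbitrarily many vertices $k$ such that, in the network of $H$, every polyhedron $\PP$ with
\begin{equation*}
\R(\Gr)\subseteq\PP\subseteq k^{1/2-\epsilon}\Q(H)
\end{equation*}
has size at least $2^{k^\delta}$. In particular, this holds for every $\PP$ between $\R(\Delta)$ and $k^{1/2-\epsilon}\R(\Delta)$, whenever $\Gr\subseteq\Delta\subseteq\Gamma$.
\end{theorem}

Part (b) uses the factorization method of Yannakakis~\cite{Yannakakis,BFPS}. Our estimate is in the spirit of the information theoretic bounds for unique disjointness in~\cite{BM,BP}. Those bounds let the graph vary with the objective function. Here the graph must be fixed and have small Boolean rank, and we achieve this by working with limited independence.

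We need two lemmas. The first is Siegel's construction of hash functions~\cite{Siegel}, with the parameters that we require.

\begin{lemma}\label{lem:hash}
Fix an integer $a\ge3$ and put $w=a^2+2a+2$. Let $q$ be a sufficiently large power of two, let $m=q^{a^2}$, and let $\J$ be a set of $wq^{a+1}$ coordinates. There are $w$-element sets $\J_1,\dots,\J_m\subseteq\J$ and maps $z_i:\F_q^{\J}\to\F_q^{a^2}$, with $z_i$ depending only on the coordinates in $\J_i$, such that for uniform $x$ any $q$ of the values $z_i(x)$ are independent and uniform.
\end{lemma}
\begin{IEEEproof}
Split $\J$ into $w$ equal blocks. Form each $\J_i$ by choosing one coordinate from each block, uniformly and independently. Call a nonempty set of $s\le q$ indices \emph{crowded} if each member has fewer than $a^2$ coordinates that no other member uses.

In a crowded set each member shares more than $2a+2$ coordinates. At least half of the uses of a shared coordinate repeat an earlier use. So at least $(a+1)s$ of the $ws$ choices are repeats. Given the earlier choices, each choice is a repeat with probability at most $q^{-a}$. The expected number of crowded sets is therefore at most
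\begin{equation*}
\sum_{s\ge1}\bigl(m2^wq^{-a(a+1)}\bigr)^s=\sum_{s\ge1}(2^wq^{-a})^s<1.
\end{equation*}
Fix a choice with no crowded set.

Let $z_i(x)$ be the image of $x|_{\J_i}$ under an $a^2\times w$ Vandermonde matrix, any $a^2$ columns of which are independent. Among any $s\le q$ indices, one has $a^2$ coordinates to itself. Its value is uniform given all other coordinates, and hence is independent of the other $s-1$ values. Induction on $s$ completes the proof.
\end{IEEEproof}

From now on, $\E$ denotes the uniform average over a finite set. A \emph{density} is a nonnegative function with average $1$. For a density $u$, put
\begin{equation*}
D(u)=\E\,\frac{(u-1)^2}{u+1}.
\end{equation*}

\begin{lemma}\label{lem:density}
(a) Densities $u,v$ on the same set satisfy $1-\E[uv]\le2D(u)+2D(v)$.

(b) Let $q$ be even, and let $z_1,\dots,z_m$ be functions on a finite set, any $q$ of which are independent and uniform under the uniform distribution. Let $u\le2^q$ be a density on that set, and let $u_i$ be the density of $z_i$ under $u$. Then $\sum_iD(u_i)\le30q$.
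\end{lemma}
\begin{IEEEproof}
(a) We have $1-\E[uv]=\E[(u-1)(1-v)]$, and we compare the two sides pointwise. By symmetry, the only case to check is $u=1+b$ and $v=1-c$, with $b>0$ and $0<c\le1$. By Cauchy--Schwarz,
\begin{equation*}
\frac{2b^2}{2+b}+\frac{2c^2}{2-c}\ge\frac{2(b+c)^2}{4+b-c}\ge bc.
\end{equation*}
The last step is equivalent to $(2-c)b^2+(2+b)c^2\ge0$.

(b) Write $S=\sum_iD(u_i)$, and assume $S\ge4q$. Put $\phi_i=(u_i-1)/(u_i+1)$. Then $|\phi_i|\le1$ and $\E\phi_i^2\le D(u_i)$. The function $W=\sum_i(\phi_i(z_i)-\E\phi_i)$ has $\E[uW]=S$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
S^q\le\E[uW^q]\le2^q\,\E W^q.
\end{equation}
The last moment is unchanged if the $z_i$ are replaced by fully independent uniform variables. For those variables, the bound $e^y\le1+y+y^2$ on $[-1,1]$ gives $\E e^{\eta W}\le e^{\eta^2S}$ whenever $|\eta|\le1/2$.

Take $\eta=\sqrt{q/S}$. Since $y^q\le q!\cosh y$, we obtain
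\begin{equation*}
\E W^q\le(q/\eta)^qe^{\eta^2S}=\bigl(e\sqrt{qS}\bigr)^q.
\end{equation*}
With~\eqref{eq:jensen}, this gives $S\le4e^2q<30q$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:size}]
(a) The region $\R(\Delta)$ is compact and convex, and is closed under decreasing rates. Ignore any coordinates in which it vanishes. Its reflections in the coordinate hyperplanes then form a symmetric convex body. Take the polyhedron given by (F3) for this body, scale it by $\sqrt{k}$, and intersect it with the nonnegative orthant.

(b) Let $p$ be as in Theorem~\ref{thm:converse}. Fix $a\ge3$ with
\begin{equation}\label{eq:a}
(p+2)(a+2)<2\epsilon a^2,
\end{equation}
and apply Lemma~\ref{lem:hash} with $q$ large.

\emph{The graph.} We use the conflict graph of~\cite{FGLSS}. A vertex of $H$ is an index $i\in[m]$ together with an assignment $\J_i\to\F_q$. Two vertices are adjacent if they give different values to a common coordinate. Thus $k=mq^w=q^{2a^2+2a+2}$.

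Each neighbourhood is a union of sets consisting of all vertices that give one specified value to one specified coordinate. So the Boolean rank is at most $wq^{a+2}$, and Theorem~\ref{thm:converse} applies with $K=O(q^{p(a+2)})$. The stable sets are the subsets of the sets
\begin{equation*}
\W_x=\{(i,x|_{\J_i}):i\in[m]\},\qquad x\in\F_q^\J.
\end{equation*}

\emph{The rate vectors.} For $y=(y_1,\dots,y_m)$ with $y_i\in\F_q^{a^2}$, let $\B_y$ be the set of vertices whose index $i$ and assignment give $z_i=y_i$. Put
\begin{equation*}
X(x,y)=|\W_x\cap\B_y|=|\{i:z_i(x)=y_i\}|.
\end{equation*}
Each $y_i$ has $m$ possible values. For fixed $x$ and uniform $y$, the count $X$ is therefore binomial, with mean $1$ and variance $1-1/m$.

Let $\beta=|\J|\log_2q+2\log_2m+3$. Call $y$ \emph{good} if $X(x,y)\le\beta$ for all $x$. For each $x$ we have $\Pr(X\ge\beta)\le1/\beta!\le2^{1-\beta}$. So all but a fraction $1/(4m^2)$ of the $y$ are good.

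For good $y$, the indicator vector of $\B_y$ divided by $\beta$ lies in $\Q(H)$. By Theorem~\ref{thm:converse}, the same indicator divided by $K\beta$ lies in $\PP$. Call this point $R^y$.

\emph{The factorization.} Put $\theta=m/(480q)$. Since $\beta=O(q^{a+2})$,
\begin{equation*}
k^{1/2-\epsilon}K\beta=O\bigl(q^{a^2-1+(p+2)(a+2)-2\epsilon a^2}\bigr).
\end{equation*}
By~\eqref{eq:a}, this is at most $\theta$ for large $q$. Hence the function $\theta-K\beta R(\W_x)$ is nonnegative on $\PP$ for every $x$.

Suppose $\PP$ is described by $n$ inequalities. By Farkas' lemma, on the solution set this function is a nonnegative combination of their $n$ slacks and the constant $1$. Evaluate it at a fixed solution projecting to $R^y$. For all $x$ and all good $y$, we get
\begin{equation}\label{eq:factor}
\theta-X(x,y)=\sum_l\lambda_l\,u_l(x)v_l(y),
\end{equation}
with at most $n+1$ terms and all factors nonnegative. Set $v_l(y)=0$ when $y$ is not good. Drop the terms that vanish identically, and normalize the others so that $u_l$ and $v_l$ are densities. Averaging gives $\sum_l\lambda_l\le\theta$.

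Let $\xi_l=\E[u_lv_lX]$. Multiply~\eqref{eq:factor} by $1-X$ and average. Over all pairs $(x,y)$, the mean of $(\theta-X)(1-X)$ is $1-1/m$. Its absolute value never exceeds $m^2$, so omitting the $y$ that are not good changes the mean by at most $1/4$. Therefore
\begin{equation}\label{eq:variance}
\sum_l\lambda_l(1-\xi_l)\ge\tfrac12.
\end{equation}

\emph{Counting the terms.} Call term $l$ \emph{heavy} if $\lambda_l\ge\theta2^{-q}$. By~\eqref{eq:factor}, a heavy term has $(\max u_l)(\max v_l)\le2^q$. Each maximum is at least $1$, so both are at most $2^q$.

Let $u_{l,i}$ be the density of $z_i(x)$ under $u_l$, and let $v_{l,i}$ be that of $y_i$ under $v_l$. Under the product density, $z_i(x)=y_i$ with probability $\E[u_{l,i}v_{l,i}]/m$. For a heavy term, Lemma~\ref{lem:density} gives
\begin{equation*}
1-\xi_l=\frac1m\sum_{i=1}^m\bigl(1-\E[u_{l,i}v_{l,i}]\bigr)\le\frac{120q}{m}.
\end{equation*}
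The heavy terms thus contribute at most $120q\theta/m=1/4$ to~\eqref{eq:variance}. Each other term contributes at most $\theta2^{-q}$, because $\xi_l\ge0$. It follows that
\begin{equation*}
n+1\ge2^q/(4\theta)\ge2^q/m.
\end{equation*}
Take $\delta=1/(3a^2)$. Then $k^\delta=o(q)$, so $n\ge2^{k^\delta}$ for large $q$. The last assertion of (b) follows from Lemma~\ref{lem:fd}.
\end{IEEEproof}

Exchanging the roles of $x$ and $y$ shows that the stable set polytope of the same graph has no approximation within $k^{1/2-\epsilon}$ of size below $2^{k^\delta}$. The closest earlier results that we know for a fixed graph are those of Bazzi, Fiorini, Pokutta and Svensson~\cite{Bazzi}. They rule out constant factors at polynomial size, and attain $O(\sqrt{k})$ at linear size. Weakly exponential size bounds for constraint satisfaction problems are proved in~\cite{KMR}.

\section{Conclusion}
For index coding on graphs of small Boolean rank, the LP bound is nearly the same as the functional dependence bound, and inequalities in a fixed number of variables do not change this. Such graphs are nevertheless rich enough to defeat tractable relaxations of either bound. In the worst case, polynomial time loses a factor $k^{1-o(1)}$ unless $\mathrm{P}=\mathrm{NP}$, and linear programs of polynomial size lose a factor $k^{1/2-o(1)}$. Both exponents are attained.

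Our arguments leave two possibilities open. A small semidefinite program might improve on the exponent $1/2$. A tractable outer bound might also escape both theorems by excluding the pseudo-entropy functions~\eqref{eq:g}, which no fixed finite list of information inequalities can do.

\end{document}
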